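# Price Systems for Almost Every Endowment in Convex Programs and Exchange Economies: A Converse to Bewley's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the continuity hypotheses that place Lagrange multipliers and equilibrium prices in $L_1$ can be dropped when price systems are required only for most endowments in $L_\infty$. Consider a convex program with finite value under Slater's condition. We prove that if some multiplier is in $L_1$ at almost every endowment of an open set, in the sense of prevalence, then every multiplier is in $L_1$ at every endowment of that set.

We then fix finitely many consumers with norm continuous, strictly increasing utilities that gain uniformly on bounded sets from a constant increment, as concave ones do. An equilibrium with prices in $L_1$ exists for almost every profile of interior endowments if and only if each utility is quasi-concave and Mackey continuous on order intervals bounded away from zero. It exists for a dense set of profiles if and only if each utility is quasi-concave and Mackey upper semicontinuous, and in $l^\infty$ this set is then residual. The method also gives an almost everywhere form of James's weak compactness theorem.

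## 1 Introduction

A Lagrange multiplier for a constraint with values in $L_\infty$ is a finitely additive measure. It is a price system only if its purely finitely additive part vanishes, and following Gilles (1989) we call that part a bubble. Bewley (1972) proved that convex, Mackey upper semicontinuous preferences yield equilibria with finitely additive prices, and that Mackey continuity removes the bubble. Dechert (1982) and LeVan and Saglam (2004) found conditions excluding bubbles in programs on $l^\infty$. Morand and Reffett (2015) extended them to $L_\infty$, and also exhibited natural objectives, such as worst-case and multiple-prior utilities, that violate them.

When an existence theorem fails without one of its hypotheses, economists usually ask whether the failures are exceptional. We therefore give the program of Morand and Reffett a variable endowment $b$:

$$\min F(x)\quad\text{subject to}\quad \phi(x)\le b.$$

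*Can such a program, or an economy made of such programs, have bubbles at some endowments and yet have a price system at almost all of them?* We take "almost all" in the sense of prevalence (Christensen (1972), Hunt, Sauer and Yorke (1992)), the translation invariant notion brought to economics by Anderson and Zame (2001).

In Section 2 we show that for finite-valued programs under Slater's condition the answer is no. A bubble that is possible at one endowment is unavoidable, with nearly the same size, on a non-negligible set of nearby endowments.

Section 3 contains the main results. We fix any finite list of utilities that are norm continuous, strictly increasing, and uniformly increasing along constants on bounded sets (Assumption 1). The set of interior endowment profiles having an equilibrium with prices in $L_1$ is then:

- dense if and only if each utility is quasi-concave and Mackey upper semicontinuous;
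- in $l^\infty$, residual under exactly the same condition;
- prevalent if and only if each utility is, in addition, Mackey continuous on order intervals bounded away from zero, in which case it contains every interior profile.

A single consumer who refuses to neglect losses on rare events thus destroys almost everywhere existence, whoever the other consumers are. The closest earlier results we know concern specially chosen economies. Araujo (1985) constructs economies without equilibrium when preferences are continuous only in a topology finer than Mackey's, and Araujo, Novinski and Páscoa (2011) obtain bubbles with wary consumers. Our converse applies to every given list of utilities satisfying Assumption 1.

For a single convex function and *all* endowments, conclusions of this kind belong to the family of James's theorem (James (1964), Jouini, Schachermayer and Touzi (2006), Orihuela and Ruiz Galán (2012)). Delbaen and Orihuela have a version for finitely many sets at once. We need to treat a continuum of functions at once, both to pass to almost all endowments and because equilibrium utility levels are not known in advance. We do so by making the argument of Simons (1972) uniform over a compact family.

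Section 4 gives examples, one of which shows that the uniformity in Assumption 1 cannot be dropped, and extends the method to arbitrary dual Banach spaces. Section 5 collects the mathematical tools.

## 2 Convex Programs with Variable Endowments

Let $(S,\mathcal F,P)$ be any probability space. The case $S=\{1,2,\dots\}$ with $P\{n\}=2^{-n}$ gives $l^\infty$. Real numbers are identified with constant functions, $x\ggg0$ means $\operatorname{ess\,inf}x>0$, and $\{A_n\}\downarrow0$ means that the events $A_n$ decrease and $P(A_n)\to0$. Subdifferentials are taken in the norm dual.

A positive $\Lambda\in L_\infty'$ decomposes as $\Lambda_c+\Lambda_p$, with $\Lambda_c\in L_1$ and $\Lambda_p$ purely finitely additive. The size of its bubble is (see Section 5.3)

$$\|\Lambda_p\|=\max\Big\{\lim_n\Lambda(A_n):\ \{A_n\}\downarrow0\Big\}.\tag{1}$$

**Definition 1.** A subset of a Banach space is *shy* if it lies in a Borel set all of whose translates are null for some one compactly supported Borel probability measure. A property holds at *almost every* point of an open set, or on a *prevalent* subset, if the points of that set where it fails form a shy set.

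### 2.1 Valuations

Let $C$ be a nonempty convex subset of a vector space, and let $F:C\to\mathbb R$ and $\phi:C\to L_\infty$ be convex. No continuity is assumed. Define

$$v(b)=\inf\{F(x):x\in C,\ \phi(x)\le b\}.$$

Slater's condition holds on the open convex set

$$B=\{b:\ b-\phi(x)\ggg0\text{ for some }x\in C\},$$

and we assume that $v>-\infty$ on $B$. There $v$ is convex, decreasing and locally bounded above, hence locally Lipschitz and subdifferentiable.

A *valuation* at $b\in B$ is a positive $\Lambda\in L_\infty'$ such that

$$F(x)+\langle\Lambda,\phi(x)-b\rangle\ge v(b)\quad\text{for all }x\in C.$$

It is a *price system* if $\Lambda_p=0$. When the program has a solution, these are the notions of Morand and Reffett (2015).

The valuations at $b$ are exactly the elements of $-\partial v(b)$. Indeed, a valuation satisfies $F(x)\ge v(b)-\langle\Lambda,b'-b\rangle$ whenever $\phi(x)\le b'$. Conversely, an element of $-\partial v(b)$ is positive because $v$ decreases, and it suffices to apply the subgradient inequality at $\phi(x)+\varepsilon$ and let $\varepsilon\downarrow0$.

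### 2.2 Price systems at almost every endowment

The next result produces one perturbation that forces a bubble on a whole family of functions.

**Proposition 1.** *Let $z\in L_\infty^+\setminus\{0\}$ and $\{A_n\}\downarrow0$. Let $\mathcal V$ be a family of bounded, norm continuous, convex, decreasing functions on the order interval $[-z,0]$, totally bounded in the supremum norm. Suppose that*

$$g(-\chi_{A_n}z)-g(0)\ge\delta>c>0\quad\text{for all }g\in\mathcal V\text{ and all }n.$$

*Then there is $h$ in the closed convex hull of $\{\chi_{A_n}z\}$ such that $\|\Lambda_p\|\ge c/\|z\|$ whenever $\Lambda\ge0$, $g\in\mathcal V$ and $-\Lambda\in\partial g(-h)$.*

*Proof.* We apply Lemma 4 of the Appendix to the increasing sequence $e_n=-\chi_{A_n}z$. A convex combination of $e_n,\dots,e_m$ lies between $e_n$ and $e_m$, which gives hypothesis (a). For the same reason, the values of $g$ on $y+sD_n$ lie between the $n$th term and the limit of the bounded decreasing sequence $g(y+se_n)$. This gives (b).

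Writing $-h$ for the point provided by the lemma, we obtain

$$c\le\liminf_j\langle\Lambda,\chi_{A_{n_j}}z\rangle\le\|z\|\lim_n\Lambda(A_n)\le\|z\|\,\|\Lambda_p\|.\qquad\square$$

**Theorem 1.** *Let $O\subset B$ be open, and suppose that some valuation at some $b\in O$ has a bubble larger than $c>0$. Then the set of endowments in $O$ at which every valuation has a bubble of size at least $c$ is not shy.*

*Consequently, a price system exists at almost every $b\in O$ if and only if all valuations at all $b\in O$ are price systems.*

*Proof.* Let $\Lambda$ be the given valuation, and use (1) to choose $\{A_n\}\downarrow0$ with $\Lambda(A_n)\ge\|\Lambda_p\|$. Take $r>0$ such that the ball of radius $2r$ about $b$ lies in $O$ and $v$ is $L$-Lipschitz on it. Take $0<\rho<r$ such that $\delta=r\|\Lambda_p\|-2L\rho>rc$.

Given a compact set $K\ni0$, consider the functions $g_k(y)=v(b+k+y)$ on $[-r,0]$, for $k\in K$ with $\|k\|\le\rho$. They form a totally bounded family, and

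$$g_k(-r\chi_{A_n})-g_k(0)\ge r\Lambda(A_n)-2L\rho\ge\delta.$$

Proposition 1 gives $h\in[0,r]$ such that every valuation at every point $b-h+k$ has a bubble of size at least $c$. Lemma 3 of the Appendix now gives the first assertion. The second follows because valuations exist throughout $B$. $\square$

## 3 Exchange Economies

There are $I\ge1$ consumers with fixed utilities $U_i:L_\infty^+\to\mathbb R$. The following assumption is maintained throughout this section.

**Assumption 1.** *For each $i$:*

1(i). *$U_i$ is norm continuous.*

1(ii). *$U_i(x+z)>U_i(x)$ whenever $x,z\ge0$ and $z\ne0$.*

1(iii). *$\inf\{U_i(x+\varepsilon)-U_i(x):0\le x\le m\}>0$ for all constants $m,\varepsilon>0$.*

For concave utilities 1(iii) follows from 1(ii), since for $\varepsilon\le1$ the infimum is at least $\varepsilon\,[U_i(m+1)-U_i(m)]/(m+1)$.

Endowment profiles range over the open set $\Omega=\{\omega\in L_\infty^I:\omega_i\ggg0\text{ for all }i\}$, with the norm $\max_i\|\omega_i\|$. We write $\bar\omega=\sum_i\omega_i$ and $U(x)=(U_i(x_i))_i$.

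**Definition 2.** An *equilibrium* at $\omega$ is a pair $(x,\Lambda)$ with $x_i\ge0$, $\bar x=\bar\omega$, $\Lambda\ge0$ and $\langle\Lambda,1\rangle=1$, such that each $x_i$ maximizes $U_i$ on $\{y\ge0:\langle\Lambda,y-\omega_i\rangle\le0\}$. It is a *price equilibrium* if $\Lambda\in L_1$. The set of $\omega\in\Omega$ having a price equilibrium is denoted $\Omega^*$.

The size of $\Omega^*$ will be governed by two conditions.

**Condition 1.** Each $U_i$ is quasi-concave and Mackey upper semicontinuous. Equivalently, its upper contour sets are convex and weak\* closed.

**Condition 2.** Each $U_i$ is *myopic*: for all $x,y\ggg0$ and $\{A_n\}\downarrow0$,

$$\lim_n U_i\big(\chi_{A_n}y+(1-\chi_{A_n})x\big)=U_i(x).$$

Condition 2 is the asymptotic hypothesis that Morand and Reffett (2015) place on the objective, restricted to interior points.

**Lemma 1.** *Conditions 1 and 2 both hold if and only if each $U_i$ is quasi-concave and Mackey continuous on every order interval $[a,m]$ with constants $0<a<m$.*

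*Proof.* Assume the two conditions. The Mackey topology is finer than that of the $L_1$ norm, so it suffices to show that $\liminf U_i(x_n)\ge U_i(x)$ when $x_n\to x$ almost surely in $[a,m]$. For $0<\varepsilon<a$, the events $A_n=\bigcup_{k\ge n}\{x_k<x-\varepsilon\}$ satisfy $\{A_n\}\downarrow0$, and $x_n\ge\chi_{A_n}a+(1-\chi_{A_n})(x-\varepsilon)$. Hence $\liminf U_i(x_n)\ge U_i(x-\varepsilon)$, and we let $\varepsilon\downarrow0$.

Conversely, the sequences in Condition 2 are Mackey convergent within some $[a,m]$, so that condition holds. Moreover,

$$\{U_i\ge\alpha\}\cap[0,m]=\bigcap_{a>0}\{x\in[0,m]:U_i(x+a)\ge\alpha\}$$

is convex and Mackey closed, hence weak\* closed. The Krein–Šmulian theorem gives Condition 1. $\square$

### 3.1 The planner's program

Let $\mathcal U=\prod_i[U_i(0),\sup U_i)$ be the range of $U$. For $u\in\mathcal U$ and $w\in L_\infty$, define

$$G(u)=\{\bar x:\ x_i\ge0,\ U(x)\ge u\},\qquad v(u,w)=\inf\{t\in\mathbb R:\ w+t\in G(u)\}.$$

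Thus $v(u,w)$ is the least constant supplement to $w$ that lets a planner deliver the utilities $u$. Up to sign it is an aggregate benefit function in the sense of Luenberger (1992). We write $\partial v(u,w)$ for the subdifferential in $w$.

**Lemma 2.** *Under Condition 1:*

(i) *The infimum is finite and attained. The function $v$ is increasing in $u$. In $w$ it is convex, decreasing, $1$-Lipschitz and weak\* lower semicontinuous. Also $v(u,w+t)=v(u,w)-t$, so $\partial v(u,w)$ is unchanged when a constant is added to $w$.*

(ii) *$v$ is uniformly continuous on $Q\times W$ whenever $Q\subset\mathcal U$ is compact and $W$ is bounded.*

(iii) *If $w\ggg0$ and $v(u,w)=0$, then $v(u',w)>0$ for every $u'\in\mathcal U$ with $u'\ge u$ and $u'\ne u$.*

(iv) *If $(x,\Lambda)$ is an equilibrium at $\omega$, then $v(U(x),\bar\omega)=0$ and $-\Lambda\in\partial v(U(x),\bar\omega)$.*

*Proof.* (i) The set $G(u)\subset L_\infty^+$ is nonempty, convex and stable under addition of positive elements. Its intersection with $[0,m]$ equals the intersection of $[0,m]$ with the sum of the weak\* compact sets $\{U_i\ge u_i\}\cap[0,m]$. By the Krein–Šmulian theorem $G(u)$ is weak\* closed. Hence $v(u,w)\le t$ if and only if $w+t\in G(u)$, and all the assertions follow.

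(ii) The function $v$ is bounded on $Q\times W$, so the bundles in optimal allocations lie in a fixed interval $[0,m]$. By 1(iii), adding $\varepsilon$ to each bundle raises each utility by at least some $\kappa>0$. Thus $v(u',w)\le v(u,w)+I\varepsilon$ when $\max_i|u_i'-u_i|\le\kappa$. Combine this with the Lipschitz property in $w$.

(iii) Suppose $u_i'>u_i$ and $w=\bar x$ with $U(x)\ge u'$. Then $x_i\ne0$, because $u_i\ge U_i(0)$. Sharing a small fraction of $x_i$ among the other consumers, if there are any, puts every utility strictly above its level in $u$. By continuity $(1-\varepsilon)w\in G(u)$ for some $\varepsilon>0$. Since $w\ggg0$, this gives $v(u,w)<0$, a contradiction.

(iv) Put $u=U(x)$. If $U_i(y)\ge u_i$, then $y+\varepsilon$ is unaffordable for every $\varepsilon>0$, so $\langle\Lambda,y\rangle\ge\langle\Lambda,\omega_i\rangle$. Thus every element of $G(u)$ costs at least $\langle\Lambda,\bar\omega\rangle$, which gives $v(u,w)\ge-\langle\Lambda,w-\bar\omega\rangle$ for all $w$. Finally $v(u,\bar\omega)\le0$ because $\bar\omega\in G(u)$. $\square$

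### 3.2 Dense and residual existence

**Theorem 2.** *Under Assumption 1, $\Omega^*$ is dense in $\Omega$ if and only if Condition 1 holds. If Condition 1 holds and the commodity space is $l^\infty$, there is a dense $G_\delta$ set of profiles at which equilibria exist and all of them are price equilibria.*

*Proof.* **Step 1: Necessity.** Suppose that $\Omega^*$ is dense and that $U_i(x)<\alpha$. Choose $\varepsilon>0$ with $U_i(x+3I\varepsilon)<\alpha$. Choose $\omega\in\Omega^*$ with $\omega_i$ within $\varepsilon$ of $x+2\varepsilon$ and every other $\omega_j$ within $\varepsilon$ of $2\varepsilon$, and let $p\in L_1$ be an equilibrium price.

Since $\bar\omega\le x+3I\varepsilon$, consumer $i$ has equilibrium utility below $\alpha$. Therefore

$$U_i(y)\ge\alpha\ \Longrightarrow\ \langle p,y\rangle>\langle p,\omega_i\rangle\ge\langle p,x\rangle+\varepsilon.$$

So $\{U_i\ge\alpha\}$ is the intersection of $L_\infty^+$ with a family of weak\* closed half-spaces, and Condition 1 holds.

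**Step 2: Sufficiency.** Fix $\omega\in\Omega$ and $\varepsilon>0$. By Bewley's theorem (Section 5.3) there is an equilibrium $(x,\Lambda)$ at $\omega$. Market clearing forces $\langle\Lambda,x_i-\omega_i\rangle=0$ for all $i$. Put $u=U(x)$.

By Lemma 2 and Rockafellar's theorem (Section 5.3), there are $w'$ with $\|w'-\bar\omega\|<\varepsilon$ and $p\in L_1$ such that

$$-p\in\partial v(u,w'),\qquad|\langle p,x_i-\omega_i\rangle|<\varepsilon\quad\text{for all }i.$$

Lemma 2(i) implies that $p\ge0$ and $\langle p,1\rangle=1$. Adding a constant to $w'$, we may assume that $v(u,w')=0$ and $\|w'-\bar\omega\|<2\varepsilon$.

Write $w'=\sum_ix_i'$ with $U(x')\ge u$. The subgradient inequality says that $w'$ minimizes $p$ on $G(u)$, so $x_i'$ minimizes $p$ on $\{U_i\ge u_i\}$. The numbers $\langle p,x_i-x_i'\rangle$ are therefore nonnegative, and their sum is less than $2\varepsilon$. It follows that $|\langle p,x_i'-\omega_i\rangle|<3\varepsilon$. Set

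$$\omega_i'=\omega_i+\frac{w'-\bar\omega}{I}+t_i,\qquad t_i=\Big\langle p,\ x_i'-\omega_i-\frac{w'-\bar\omega}{I}\Big\rangle.$$

Then $\sum_i\omega_i'=w'$, $\langle p,\omega_i'\rangle=\langle p,x_i'\rangle$ and $\|\omega'-\omega\|<7\varepsilon$. For small $\varepsilon$ we have $\omega'\in\Omega$, so all incomes are positive.

If an affordable $y$ had $U_i(y)>U_i(x_i')$, a slightly smaller multiple of $y$ would lie in $\{U_i\ge u_i\}$ and cost less than $x_i'$. This is impossible, so $(x',p)$ is a price equilibrium at $\omega'$.

**Step 3: The space $l^\infty$.** Let $E_n=\{n,n+1,\dots\}$. For compact $Q\subset\mathcal U$ and $j\ge1$, let $W_{Q,j}$ be the set of $w\in l^\infty$ such that, for some $r>0$ and some $n$,

$$\max_{u\in Q}\,[v(u,w-r\chi_{E_n})-v(u,w)]<r/j.$$

This set is open. To see that it is dense, fix any $w$ and $r>0$. By monotonicity and weak\* lower semicontinuity, $v(u,w+r\chi_{E_n})$ increases to $v(u,w)$. The convergence is uniform on $Q$ by Dini's theorem, so $w+r\chi_{E_n}\in W_{Q,j}$ for large $n$.

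Intersect these sets over all $j$ and over a sequence of compact sets covering $\mathcal U$. The profiles $\omega$ with $\bar\omega$ in the intersection form a dense $G_\delta$ subset of $\Omega$. At such a profile an equilibrium exists by Bewley's theorem. For any equilibrium $(x,\Lambda)$ there and any $j$, Lemma 2(iv) gives an $n$ with $\Lambda(E_n)<1/j$. Hence $\Lambda\in l^1$. $\square$

*Remark.* Step 2 is an equilibrium counterpart of the Bishop–Phelps theorem. For one fixed $u$, the conclusion of Step 3 about subgradients also follows from Collier (1976).

### 3.3 Almost everywhere existence

Equilibrium utilities move with the endowment, so Theorem 1 cannot be applied directly. We first force a bubble for a whole box of utility vectors. We then distribute the endowment so that no equilibrium can leave the box.

**Proposition 2.** *Assume Condition 1. Let $u^0\in\mathcal U$, $z\in L_\infty^+\setminus\{0\}$, $w^0-z\ggg0$ and $\{A_n\}\downarrow0$, and suppose that*

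$$v(u^0,w^0)\le0,\qquad v(u^0,w^0-\chi_{A_n}z)\ge\delta>c>0\quad\text{for all }n.\tag{2}$$

*Then the set of $\omega\in\Omega$ at which every equilibrium has $\|\Lambda_p\|\ge c/\|z\|$ is not shy.*

*Proof.* Let $K\subset L_\infty^I$ be compact with $0\in K$. We verify the hypothesis of Lemma 3.

**Step 1: The aggregate endowment.** Put $\gamma=(\delta-c)/4$. By Lemma 2(ii) there is $\kappa>0$ such that $Q=u^0+[0,\kappa]^I$ lies in $\mathcal U$ and $v(u,w^0)\le\gamma$ on $Q$. The functions

$$g_{u,k}(y)=v(u,w^0+\bar k+y),\qquad u\in Q,\quad k\in K,\quad\|k\|\le\gamma/I,$$

form a totally bounded family on $[-z,0]$, again by Lemma 2(ii). They satisfy

$$g_{u,k}(-\chi_{A_n}z)-g_{u,k}(0)\ge(\delta-\gamma)-2\gamma>c.$$

Let $h$ be given by Proposition 1. Every convex combination of the $\chi_{A_n}z$ dominates one of them, so $\tau=v(u^0,w^0-h)\ge\delta$. Hence $w^1=w^0-h+\tau$ satisfies $w^1\ggg0$ and $v(u^0,w^1)=0$. Since constants do not affect subdifferentials, for all $u$ and $k$ as above and all $\Lambda\ge0$,

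$$-\Lambda\in\partial v(u,w^1+\bar k)\ \Longrightarrow\ \|\Lambda_p\|\ge c/\|z\|.\tag{3}$$

**Step 2: Its distribution.** Let $u^{(i)}$ be $u^0$ with its $i$th coordinate raised by $\kappa$. By Lemma 2(iii),

$$\eta=\min_iv(u^{(i)},w^1)>0.$$

Write $w^1=\sum_ix_i^1$ with $U(x^1)\ge u^0$, and set $\omega_i=x_i^1+\eta/(3I)$.

Take $k\in K$ with $\|k\|<\min\{\gamma/I,\ \eta/(3I)\}$. Then $\omega+k\in\Omega$ and $\omega_i+k_i\ge x_i^1$. The aggregate endowment is

$$w=w^1+\bar k+\eta/3\le w^1+2\eta/3.$$

Let $(x,\Lambda)$ be any equilibrium at $\omega+k$, and put $u=U(x)$. Each consumer can afford $x_i^1$, so $u\ge u^0$. If $u_i\ge u_i^0+\kappa$ for some $i$, Lemma 2 would give

$$0=v(u,w)\ge v(u^{(i)},w^1)-2\eta/3>0.$$

Therefore $u\in Q$. By Lemma 2(iv), $-\Lambda\in\partial v(u,w)=\partial v(u,w^1+\bar k)$, and (3) gives $\|\Lambda_p\|\ge c/\|z\|$. $\square$

We can now prove the converse to Bewley's theorem.

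**Theorem 3.** *Under Assumption 1 the following are equivalent:*

(a) *A price equilibrium exists at almost every $\omega\in\Omega$.*

(b) *Each $U_i$ is quasi-concave and Mackey continuous on every order interval $[a,m]$ with $0<a<m$.*

(c) *At every $\omega\in\Omega$ equilibria exist, and all of them are price equilibria.*

*Proof.* By Lemma 1, (b) amounts to Conditions 1 and 2. Clearly (c) implies (a).

*(a) implies (b).* Shy sets have empty interior, so $\Omega^*$ is dense and Condition 1 holds by Theorem 2. Suppose that $U_1$, say, fails to be myopic along $x^n=\chi_{A_n}y+(1-\chi_{A_n})x$. Upper semicontinuity gives $\limsup U_1(x^n)\le U_1(x)$, so we must have $\liminf U_1(x^n)<U_1(x)$.

Put $z=(x-y)^+$. Then $x-z\ggg0$, and the increasing sequence $x-\chi_{A_n}z$ lies below $x^n$. Hence

$$\alpha=\sup_nU_1(x-\chi_{A_n}z)<U_1(x),$$

and in particular $z\ne0$. Choose $\delta>0$ so small that $w^0=x-\delta$ satisfies $w^0-z\ggg0$ and $U_1(w^0)>\alpha$. Set

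$$u^0=\big(U_1(w^0),U_2(0),\dots,U_I(0)\big).$$

Then $w^0\in G(u^0)$. On the other hand $w^0-\chi_{A_n}z+\delta\notin G(u^0)$, because even the whole of this bundle gives consumer 1 a utility of at most $\alpha$. Thus (2) holds with $c=\delta/2$. By Proposition 2 the set $\Omega\setminus\Omega^*$ is not shy, which contradicts (a).

*(b) implies (c).* This direction is essentially Bewley's. His theorem provides an equilibrium at each $\omega$. Let $(x,\Lambda)$ be any equilibrium, let $\{A_n\}\downarrow0$ and let $\varepsilon>0$. By myopia, $x_i+\varepsilon-\chi_{A_n}x_i$ is strictly preferred to $x_i$ for large $n$, so $\langle\Lambda,\chi_{A_n}x_i\rangle<\varepsilon$. Summing over $i$ gives $\Lambda(A_n)\operatorname{ess\,inf}\bar\omega<I\varepsilon$. By (1), $\Lambda_p=0$. $\square$

**Corollary.** *Under Assumption 1 and Condition 1, suppose that some equilibrium at some $\omega\in\Omega$ has a bubble larger than $c>0$. Then the set of profiles at which every equilibrium has a bubble of size at least $c$ is not shy.*

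*Proof.* Let $(x,\Lambda)$ be that equilibrium, and choose $\{A_n\}\downarrow0$ attaining (1). Take $u^0=U(x)$, $w^0=\bar\omega$ and a constant $z=r>0$ with $\bar\omega-r\ggg0$. By Lemma 2(iv), (2) holds with $\delta=r\|\Lambda_p\|$ and with $rc$ in place of $c$. $\square$

## 4 Examples and Extensions

### 4.1 Examples

The first example shows that expected utility and an Inada condition do not prevent the phenomenon of Theorem 1.

**Example 1.** A consumer has income $b_0$ today and $b_1\in L_\infty[0,1]$ tomorrow, and can borrow or save an amount $a$ at zero interest:

$$\min\ -\ln c_0-\int_0^1\ln c_1(s)\,ds\quad\text{subject to}\quad c_0+a\le b_0,\quad c_1-a\le b_1.$$

Here $c_0>0$, $c_1\in L_\infty^+$ and $\ln c_1$ is integrable. The space $S$ consists of $[0,1]$ and one atom. With $m=\operatorname{ess\,inf}b_1$, Slater's condition reads $b_0+m>0$.

Suppose that $\int(b_1+a)^{-1}ds>(b_0-a)^{-1}$ for some $a\in(-m,b_0)$. Then the Euler equation has a solution in that interval, and the marginal utilities form a price system. This condition on $b$ is open. It is also dense, since it holds once $b_1$ is replaced by $\max\{b_1,m+\varepsilon\}$.

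Now take $b_0=1/4$ and $b_1(s)=\sqrt s$. Let $\pi\in L_\infty'$ be a finitely additive probability with $\pi([0,1/n])=1$ for all $n$. Give the first constraint the multiplier $4$ and the second the multiplier $s^{-1/2}ds+2\pi$, whose total mass is also $4$. The Lagrangian is minimized at $a=0$, $c_0=b_0$, $c_1=b_1$, where both constraints bind. We thus have a valuation with a bubble. By Theorem 1, the set of incomes without a price system is not shy, although it is nowhere dense.

**Example 2.** In $l^\infty$, let $U_1(x)=\sum_n2^{-n}x_n+\inf_nx_n$. Add any finite number of consumers satisfying Assumption 1 and Condition 1. Consumer 1 satisfies both but is not myopic. By Theorems 2 and 3, $\Omega\setminus\Omega^*$ is meager and is not shy.

**Example 3.** The residual conclusion of Theorem 2 can fail when $P$ is non-atomic. On $[0,1]$ with Lebesgue measure, take $I=1$ and $U(x)=\int x\,dP+\operatorname{ess\,inf}x$. Assumption 1 and Condition 1 hold.

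If $p\in L_1$ is an equilibrium price at $\omega$, then $2p$ is a supergradient of $U$ at $\omega$. Hence $2p-1$ is a probability density carried by the event $\{\omega=\operatorname{ess\,inf}\omega\}$. It follows that $\Omega^*$ lies in the union of the closed sets

$$N_j=\{\omega:\ P(\omega=\operatorname{ess\,inf}\omega)\ge1/j\}.$$

For distinct $t$, the functions $s\mapsto\omega(s)+ts$ equal their essential infima on almost disjoint events. Each line in this direction therefore meets $N_j$ in at most $j$ points, so $N_j$ is shy and nowhere dense. Thus $\Omega^*$ is dense, meager and shy.

**Example 4.** Assumption 1(iii) cannot be omitted from Theorem 3. Extend the Cantor function $\theta$ to $\mathbb R_+$ by $\theta(t+1)=\theta(t)+1$. It is locally constant outside a closed Lebesgue null set $D$. In $l^\infty$ take $I=1$ and

$$g_n(t)=\theta(t)-2^{-n}e^{-t},\qquad V(y)=\inf_ng_n(y_n),\qquad Tx=x+\int x\,dP,\qquad U=V\circ T.$$

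The $g_n$ are strictly increasing and uniformly equicontinuous, and $T$ is weak\* continuous. So 1(i) and Condition 1 hold.

If $\ell=\liminf y_n\notin D$, some $n$ has $\theta(y_n)=\theta(\ell)$. Then $g_n(y_n)<\theta(\ell)=\liminf_kg_k(y_k)$, so the infimum defining $V(y)$ is attained.

To check 1(ii), fix $y$ and $\varepsilon>0$, and choose $0<\varepsilon'<\varepsilon$ with $\liminf y_n+\varepsilon'\notin D$. At an index $n$ attaining $V(y+\varepsilon')$,

$$V(y+\varepsilon)\ge g_n(y_n+\varepsilon')>g_n(y_n)\ge V(y).$$

Since $T(x+z)\ge Tx+\int z\,dP$ for $z\ge0$, 1(ii) follows.

Whenever $V(T\omega)$ is attained at $n$, the functional $x\mapsto(Tx)_n/2$ is an equilibrium price at $\omega$. The Borel set $\{\omega:\liminf(T\omega)_n\in D\}$ meets each line parallel to the constants in a null set. Hence (a) of Theorem 3 holds.

However, at $\omega_n=2/5+3^{-n}$ we have $(T\omega)_n=1+3^{-n}$ and $U(\omega)=1$. Let $\langle\Lambda,x\rangle$ be the limit of $(Tx)_n/2$ along a free ultrafilter. Every affordable $x$ has $\liminf(Tx)_n\le1$, and so $U(x)\le1$. Thus $(\omega,\Lambda)$ is an equilibrium with a bubble of size $1/2$, and (c) fails.

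### 4.2 General dual spaces

The equivalence in Theorem 1 does not depend on the order structure of $L_\infty$. In its absence we use a device of Pryce (1966), adapted in Step 2 below.

**Theorem 4.** *Let $E$ be a real Banach space, $O\subset E'$ an open convex set, and $v:O\to\mathbb R$ convex and norm continuous. If $\partial v(b)\cap E\ne\emptyset$ for almost every $b\in O$, then $\partial v(b)\subset E$ for every $b\in O$.*

*In particular, a nonempty bounded closed convex subset of $E$ is weakly compact if almost every element of $E'$ attains its supremum on it.*

*Proof.* Suppose, after a translation, that $v(0)=0$ and $\Lambda\in\partial v(0)\setminus E$. Let $v$ be $L$-Lipschitz on an open ball in $O$ with center $0$ and radius $3r$. The points of this ball having a subgradient in $E$ are dense in it. The supremum of the corresponding affine minorants is thus an $L$-Lipschitz, weak\* lower semicontinuous convex function on $E'$ that agrees with $v$ on the ball. We replace $v$ by this function.

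**Step 1: A sequence of directions.** Fix $0<\beta<\operatorname{dist}(\Lambda,E)$, so that $\beta<L$. We choose $f_n\in E'$ and $p_n\in E$ alternately. By the Hahn–Banach theorem, take $f_n$ of norm at most $1$, vanishing at $p_1,\dots,p_{n-1}$, with $\langle\Lambda,f_n\rangle>\beta$. By Rockafellar's theorem, take $p_n$ with $v\ge\langle p_n,\cdot\rangle-1/n$ and $\langle p_n,f_m\rangle>\beta$ for all $m\le n$.

Let $C_n$ be the convex hull of $\{f_m:m\ge n\}$, and let $\Gamma\ne\emptyset$ be the intersection of the weak\* closures of the $C_n$. Every $\gamma\in\Gamma$ vanishes at every $p_n$. Letting $n\to\infty$ in the inequality satisfied by $p_n$ gives

$$v\big(r(f-\gamma)\big)\ge r\beta\quad\text{for all }f\in C_1,\ \gamma\in\Gamma.\tag{4}$$

Call $(f_n')$ a *refinement* of $(f_n)$ if $f_n'\in C_n$ for all $n$. Refining shrinks each $C_n$ and $\Gamma$, so it preserves (4). The diagonal of a sequence of successive refinements refines the original sequence, and refines each of the others from some index on.

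Fix a compact set $K\ni0$, and let $Z$ be the separable closed span of $K$ and the $f_n$.

**Step 2: Removing the dependence on $\gamma$.** Fix $(y,t)\in Z\times\mathbb R$ and $\varepsilon>0$, and put $M=\sup_{\gamma\in\Gamma}v(y-t\gamma)$. There are $\gamma_0\in\Gamma$ and a weak\* continuous affine function $a\le v$ with $a(y-t\gamma_0)>M-\varepsilon$. Then $a(y-tf_n)>M-\varepsilon$ for infinitely many $n$. After passing to that subsequence, $v(y-t\gamma)\in[M-\varepsilon,M]$ for all $\gamma\in\Gamma$.

Diagonalize over $\varepsilon=1/j$ and a countable dense set of pairs $(y,t)$. Since $v$ is Lipschitz, we may then assume that $\Psi(y,t)=v(y-t\gamma)$ is independent of $\gamma\in\Gamma$ on all of $Z\times\mathbb R$.

**Step 3: Removing oscillations.** Fix $y\in Z$ and $t,s\in\mathbb R$. Put $\psi(f)=\Psi(y+sf,t)$, and let $\alpha$ be the limit of the bounded increasing sequence $\inf_{C_n}\psi$. Choose $f_n'\in C_n$ with $\psi(f_n')<\alpha+1/n$. On the convex hull of $\{f_m':m\ge n\}$ we have $\inf_{C_n}\psi\le\psi\le\alpha+1/n$. After another diagonalization, and by the Lipschitz property, the oscillation of every such $\psi$ on $C_n$ tends to $0$.

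**Step 4: Conclusion.** Apply Lemma 4 in $Z\times\mathbb R$ to $e_n=r(f_n,1)$ and the functions $g_k(y,t)=\Psi(k+y,t)$, for $k\in K$ with $\|k\|\le r\beta/(4L)$. Hypothesis (a) holds with $\delta=r\beta/2$ by (4), and (b) holds by Step 3. Taking $c=\delta/2$, we obtain indices $n_j$ and a point $h=r(f,1)$ with $\|f\|\le1$.

Let $\gamma\in\Gamma$ be a weak\* cluster point of $(f_{n_j})$. The points $k+r(f-\gamma)$ lie in the original ball. If $p\in E$ were a subgradient of $v$ at one of them, then $(y,t)\mapsto\langle p,y-t\gamma\rangle$ would be a subgradient of $g_k$ at $h$. Lemma 4 would give $\liminf_j\langle p,f_{n_j}-\gamma\rangle>0$, which is impossible at a cluster point. By Lemma 3, the set of points of $O$ without a subgradient in $E$ is not shy, contrary to the hypothesis.

For the last assertion, let $v$ be the support function of the set. Maximizers are subgradients in $E$, and $\partial v(0)$ is the weak\* closure of the set in $E''$. This closure therefore lies in $E$, and the set is weakly compact. $\square$

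## 5 APPENDIX: Mathematical tools

### 5.1 Shy sets

Countable unions of shy sets are shy (Hunt, Sauer and Yorke (1992)). A Borel set that meets every line in a fixed direction in a Lebesgue null set is shy, as Lebesgue measure on a segment shows.

The following criterion is standard, and it shows in particular that shy sets have empty interior. Translates of compact sets were used in connection with reflexivity by Matoušková and Stegall (1996).

**Lemma 3.** *Let $N$ be a subset of a Banach space. Suppose that for every compact $K\ni0$ there are a point $y$ and $\sigma>0$ such that $y+k\in N$ for all $k\in K$ with $\|k\|<\sigma$. Then $N$ is not shy.*

*Proof.* Let $\mu$ be a Borel probability measure with compact support $K$. After a translation, $0\in K$. Then $\mu\{k\in K:\|k\|<\sigma\}>0$, so $\mu(N'-y)>0$ for every Borel set $N'\supset N$. $\square$

### 5.2 A uniform version of Simons' argument

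Let $(e_n)$ be a bounded sequence in a Banach space. Let $D_n$ be the convex hull of $\{e_m:m\ge n\}$, and $H$ the closed convex hull of $D_1\cup\{0\}$.

**Lemma 4.** *Let $\mathcal V$ be a family of bounded continuous convex functions on $H$, totally bounded in the supremum norm. Suppose that for every $g\in\mathcal V$:*

(a) *$g(e)-g(0)\ge\delta$ for all $e\in D_1$;*

(b) *whenever $s>0$ and $y+sD_1\subset H$, the oscillation of $g$ on $y+sD_n$ tends to $0$ as $n\to\infty$.*

*Then for each $c<\delta$ there are $h\in\overline{D_1}$ and $n_1<n_2<\cdots$ such that*

$$\liminf_j\langle\xi,e_{n_j}\rangle\ge c\quad\text{for all }g\in\mathcal V\text{ and all }\xi\in\partial g(h).$$

*Proof.* Put $t_j=1/(j+1)!$ for $j\ge0$. For $j\ge1$ put $\lambda_j=t_{j-1}-t_j$ and $\varepsilon_j=2^{-j}(\delta-c)t_j$. By total boundedness, the convergence in (b) is uniform over $\mathcal V$.

Start from $h_0=0$ and $n_0=0$. Choose $n_j>n_{j-1}$ so that every $g\in\mathcal V$ has oscillation at most $\varepsilon_j$ on $h_{j-1}+\lambda_j\overline{D_{n_j}}$, and set $h_j=h_{j-1}+\lambda_je_{n_j}$. These sets lie in $H$ because $\sum_j\lambda_j=1$.

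The limit $h=\sum_j\lambda_je_{n_j}$ belongs to $\overline{D_1}$, and

$$h=h_{j-1}+t_{j-1}d_j,\qquad d_j=\frac1{t_{j-1}}\sum_{l\ge j}\lambda_le_{n_l}\in\overline{D_{n_j}}.$$

For $g\in\mathcal V$, the choice of $n_j$ and convexity give

$$g(h_j)\le g(h_{j-1}+\lambda_jd_j)+\varepsilon_j\le\frac{t_j}{t_{j-1}}g(h_{j-1})+\frac{\lambda_j}{t_{j-1}}g(h)+\varepsilon_j.$$

The quotients $q_j=[g(h)-g(h_j)]/t_j$ therefore satisfy $q_j\ge q_{j-1}-2^{-j}(\delta-c)$. By (a), $q_0\ge\delta$, so $q_j\ge c$ for all $j$.

If $\xi\in\partial g(h)$, then $\langle\xi,d_j\rangle\ge q_{j-1}\ge c$. Finally $\|d_j-e_{n_j}\|\to0$, since $t_j/t_{j-1}\to0$. $\square$

### 5.3 Three classical results

**Yosida and Hewitt (1952), Theorems 1.22 and 1.23.** A positive $\Lambda\in L_\infty'$ is uniquely the sum of a positive $\Lambda_c\in L_1$ and a positive purely finitely additive $\Lambda_p$. There is a sequence $\{A_n\}\downarrow0$ with $\Lambda_p(S\setminus A_n)=0$ for all $n$. Since $\Lambda_c(A_n)\to0$ along every $\{A_n\}\downarrow0$, formula (1) follows.

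**Bewley (1972), Theorem 1, for exchange economies.** Suppose that finitely many consumers have consumption set $L_\infty^+$, endowments $\omega_i\ggg0$, and norm continuous, strictly increasing utilities with convex Mackey closed upper contour sets. Then an equilibrium with a positive nonzero $\Lambda\in L_\infty'$ exists.

**Rockafellar (1970), Proposition 1.** Let $E$ be a Banach space, $g$ a proper weak\* lower semicontinuous convex function on $E'$, and $\xi\in\partial g(b)\subset E''$. Then there are a net $b_\alpha\to b$ in norm and a bounded net $p_\alpha\in\partial g(b_\alpha)\cap E$ with $p_\alpha\to\xi$ in $\sigma(E'',E')$.

## References

Anderson, R. M. and W. R. Zame (2001) "Genericity with Infinitely Many Parameters", Advances in Theoretical Economics, Vol. 1.

Araujo, A. (1985) "Lack of Pareto Optimal Allocations in Economies with Infinitely Many Commodities: The Need for Impatience", Econometrica, Vol. 53, pp. 455-461.

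Araujo, A., R. Novinski and M. R. Páscoa (2011) "General Equilibrium, Wariness and Efficient Bubbles", Journal of Economic Theory, Vol. 146, pp. 785-811.

Bewley, T. (1972) "Existence of Equilibria in Economies with Infinitely Many Commodities", Journal of Economic Theory, Vol. 4, pp. 514-540.

Christensen, J. P. R. (1972) "On Sets of Haar Measure Zero in Abelian Polish Groups", Israel Journal of Mathematics, Vol. 13, pp. 255-260.

Collier, J. B. (1976) "The Dual of a Space with the Radon-Nikodým Property", Pacific Journal of Mathematics, Vol. 64, pp. 103-106.

Dechert, W. D. (1982) "Lagrange Multipliers in Infinite Horizon Discrete Time Optimal Control Models", Journal of Mathematical Economics, Vol. 9, pp. 285-302.

Delbaen, F. and J. Orihuela, "A Multiset Version of James's Theorem".

Gilles, C. (1989) "Charges as Equilibrium Prices and Asset Bubbles", Journal of Mathematical Economics, Vol. 18, pp. 155-167.

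Hunt, B. R., T. Sauer and J. A. Yorke (1992) "Prevalence: A Translation-Invariant 'Almost Every' on Infinite-Dimensional Spaces", Bulletin of the American Mathematical Society, Vol. 27, pp. 217-238.

James, R. C. (1964) "Weakly Compact Sets", Transactions of the American Mathematical Society, Vol. 113, pp. 129-140.

Jouini, E., W. Schachermayer and N. Touzi (2006) "Law Invariant Risk Measures Have the Fatou Property", Advances in Mathematical Economics, Vol. 9, pp. 49-71.

LeVan, C. and H. C. Saglam (2004) "Optimal Growth Models and the Lagrange Multiplier", Journal of Mathematical Economics, Vol. 40, pp. 393-410.

Luenberger, D. G. (1992) "Benefit Functions and Duality", Journal of Mathematical Economics, Vol. 21, pp. 461-481.

Matoušková, E. and C. Stegall (1996) "A Characterization of Reflexive Banach Spaces", Proceedings of the American Mathematical Society, Vol. 124, pp. 1083-1090.

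Morand, O. and K. Reffett (2015) "Lagrange Multipliers in Convex Programs with Applications to Classical and Nonoptimal Stochastic One-Sector Growth Models", working paper.

Orihuela, J. and M. Ruiz Galán (2012) "A Coercive James's Weak Compactness Theorem and Nonlinear Variational Problems", Nonlinear Analysis, Vol. 75, pp. 598-611.

Pryce, J. D. (1966) "Weak Compactness in Locally Convex Spaces", Proceedings of the American Mathematical Society, Vol. 17, pp. 148-155.

Rockafellar, R. T. (1970) "On the Maximal Monotonicity of Subdifferential Mappings", Pacific Journal of Mathematics, Vol. 33, pp. 209-216.

Simons, S. (1972) "A Convergence Theorem with Boundary", Pacific Journal of Mathematics, Vol. 40, pp. 703-708.

Yosida, K. and E. Hewitt (1952) "Finitely Additive Measures", Transactions of the American Mathematical Society, Vol. 72, pp. 46-66.
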